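# Faster than Root-N Estimation of Approximate Factor Models with Nearly Singular Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency theory for factors in large panels assumes that the idiosyncratic covariance has eigenvalues bounded away from zero. With bounded loadings, this makes root-$N$ the best possible rate. We remove the assumption for serially independent sub-Gaussian data. When each idiosyncratic shock reaches a bounded number of units, in an unknown pattern, we construct an estimator that competes with infeasible generalized least squares (GLS) on the best family of mutually uncorrelated groups of up to $cT/\log N$ units. The comparison is in generalized variance, up to a constant, after a bounded number of groups is set aside, and the groups must be informative on average. For Gaussian data we prove a lower bound near every banded covariance matrix: no estimator can use more than a constant multiple of the information in windows of about $T$ units. If no window dominates, the two bounds differ only in constants and window length. In the Monte Carlo design of Bai and Liao (2012), the factors can be estimated at a rate faster than $N$, with the optimal exponent, once $(\log N)^3=o(T)$. The estimator is an exhaustive search, so the results concern statistical rather than computational feasibility.

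## 1 Introduction

Large panels in economics and finance are commonly summarized by a few latent factors,
$$y_t=\Lambda f_t+u_t .\tag{1.1}$$
Here $y_t$ collects $N$ series, $\Lambda$ is an $N\times r$ loading matrix, $f_t$ is the vector of factors, and the idiosyncratic error $u_t$ has covariance $\Sigma$. In an approximate factor model (Chamberlain and Rothschild 1983), $\Sigma$ need not be diagonal. Principal components (PCA) ignores $\Sigma$ and estimates $f_t$ at rate $\sqrt N$ (Bai 2003). If the parameters were known, GLS would have variance $J^{-1}$, where
$$J=\Lambda'\Sigma^{-1}\Lambda .$$
Bai and Liao (2012) showed that this variance can be attained with $N>T$ when $\Sigma$ is sparse and its eigenvalues are bounded away from zero and infinity.

These eigenvalue bounds confine the theory to the case in which weighting improves only a constant. The lower bound is no part of the definition of an approximate factor model. It fails when shocks are reallocated between neighboring units. We show that it also fails in the simulation design of Bai and Liao, although every idiosyncratic variance there is at least one. In such models $J$ can be of much larger order than $N$. The extra information lies in eigenvalues of $\Sigma$ that can be far smaller than the sampling error of its entries, and the factors must be removed before those eigenvalues can be seen.

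This paper asks how much of that information can be used. We assume throughout that the data are sub-Gaussian and independent over time. There are three results.

First, we give a finite-sample oracle inequality with no condition on the eigenvalues of $\Sigma$ (Theorem 3.1). Suppose that each shock reaches a bounded number of units. Without knowing which units, the estimator matches, up to a constant in generalized variance, GLS on the best family of uncorrelated groups of at most $cT/\log N$ units. A bounded number of groups is set aside, and the rest must carry at least unit information on average. Under further conditions the estimator has exactly the GLS variance in the limit (Corollary 3.1).

Second, for banded $\Sigma$ we identify what replaces $J$ as the benchmark. It is the information $J_k$ summed over windows of about $k$ consecutive units, with $k$ of order $T$. For Gaussian data, no estimator improves on $J_{CT}$ by more than a constant near any banded $\Sigma$, even if $\Lambda$ is known (Theorem 4.1). If the windows are informative and none dominates, $J_{cT}$ is attained up to a constant when the ordering of the units is known, and $J_{cT/\log N}$ when it is not (Theorem 4.2). Both statements need $\log N$ to be small relative to $T$.

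Third, we compute the rates in two Gaussian models. In the design of Bai and Liao, the optimal error is $N^{-1/(2\kappa)+o(1)}$ for a constant $\kappa\in(0,1/2)$. It is attained without knowledge of the ordering when $(\log N)^3=o(T)$ (Theorem 5.1). With one factor, positive loadings and errors that are $p$th cross-sectional differences, the local minimax error has exact order $N^{-1/2}\min(N,T)^{-p}$ when $\log N=o(T)$ (Theorem 5.2).

Efficient estimation of factors has been studied by Breitung and Tenhofen (2011), Choi (2012), Bai and Li (2012), Bai and Liao (2012, 2013) and Li, Cheng, Fan and Wang (2018). The sparse case builds on the thresholding estimator of Fan, Liao and Mincheva (2013). Barigozzi, Fresoli and Ruiz (2026) give a recent comparison of the resulting variances. All of these are root-$N$ results, and the literature on weak factors (e.g., Bai and Ng 2023) concerns slower rates. We know of no earlier result that turns near singularity of an unknown sparse $\Sigma$ into a faster rate for latent factors.

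Several ideas come from elsewhere. Vitale (1973) and Adenstedt (1974) showed that a known spectral zero speeds up estimation of a mean. Misra, Vuffray and Lokhov (2020) and Kelner, Koehler, Meka and Moitra (2020) learn sparse precision matrices without condition number bounds, in models without latent factors. Our use of some groups as instruments for others is a quantitative form of the identification argument of Anderson and Rubin (1956); see also Ihara and Kano (1986). We choose those groups by a maximum volume rule, as for the barycentric spanners of Awerbuch and Kleinberg (2008). The lower bound uses a stable splitting of the kind found in domain decomposition (Lions 1988). The constant $\kappa$ is a tail index in the sense of Kesten (1973).

Section 2 describes the model, Section 3 the estimator, and Section 4 the bounds for banded errors. Section 5 treats the examples and Section 6 concludes. Proofs are in the appendix.

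**Notation.** We write $|v|$ for the Euclidean norm, $\|B\|$ and $\|B\|_F$ for the spectral and Frobenius norms, and $\|v\|_B^2=v'Bv$. The positive semidefinite order is $\preceq$. For a positive semidefinite $r\times r$ matrix, $\mathrm{gm}(B)=(\det B)^{1/r}$. For a set $U$ of units, $\Lambda_U$ and $\Sigma_U$ are the corresponding submatrices, and $J(U)=\Lambda_U'\Sigma_U^{-1}\Lambda_U$. Constants $c,C$ may change from line to line.

## 2 Approximate Factor Models

### 2.1 The model

The number of factors $r$ is fixed and known, and we omit the intercept.

**Assumption 2.1.** The vectors $(f_t,u_t)$, $t=0,1,\dots,T$, are i.i.d. with mean zero, $Ef_tf_t'=I_r$, $Ef_tu_t'=0$ and $Eu_tu_t'=\Sigma\succ0$. Every linear combination $\xi$ of their coordinates with unit variance satisfies $E\exp(\xi^2/K^2)\le2$.

For Gaussian data $K$ is an absolute constant, whatever $\Sigma$ is. Write $\Omega=\Lambda\Lambda'+\Sigma$ and $S=T^{-1}\sum_{t=1}^Ty_ty_t'$.

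We use dates $1,\dots,T$ to construct an $N\times r$ weight matrix $W$, and estimate $f_0$ by $W'y_0$. As usual the target is a rotation $Hf_0$, here with $H=W'\Lambda$. Given $W$, the error $H^{-1}W'y_0-f_0$ has mean zero and covariance $\mathcal I(W)^{-1}$, where
$$\mathcal I(W)=\Lambda'W(W'\Sigma W)^{-1}W'\Lambda\preceq J .\tag{2.1}$$
The error is exactly normal for Gaussian data. PCA estimates the weights $W=\Lambda$, while GLS uses $W=\Sigma^{-1}\Lambda$ and gives equality in (2.1).

**Remark 2.1.** The whole factor path can be estimated with one rotation. Split the dates into three equal parts, and compute $W_1$ on the first and $W_2$ on the second. Regress $W_1'y_t$ on $W_2'y_t$ over the third. Use $W_1'y_t$ on the last two parts and the fitted values on the first. With $V_j=\mathcal I(W_j)^{-1}$, the regression adds to the estimate of $a'f_t$ an error of order $(T^{-1/2}+\|V_2\|^{1/2})\{a'(V_1+V_2)a\}^{1/2}$. This is negligible when $V_2\to0$.

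### 2.2 Conditional sparsity

We use two notions of sparsity. The first is that of Bai and Liao (2012): $m_N$ denotes the largest number of nonzero entries in a row of $\Sigma$. For the second, we say that *each shock reaches at most $m$ units* if $\Sigma=AA'$ and each column of $A$ has at most $m$ nonzero entries. The number of columns is unrestricted.

We say that $\Sigma$ has *bandwidth* $b$ if $\Sigma_{ij}=0$ for $|i-j|>b$. Its Cholesky factor is then banded too, so each shock reaches at most $b+1$ units. This remains true after any relabeling of the units.

### 2.3 Groups of units

A *system* $\mathcal G$ is a family of disjoint sets of units, called *groups*, each of size at most $k$. It is *uncorrelated* if errors in different groups are uncorrelated. The estimator searches over a collection $\mathfrak S$ of systems. Let $M$ be the number of distinct groups that occur in $\mathfrak S$.

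**Assumption 2.2.** There is a known $\mu\ge1$ such that $\|\sum_av_a\|_\Sigma^2\le\mu\sum_a\|v_a\|_\Sigma^2$ whenever the vectors $v_a$ are supported on disjoint unions of at most $r$ groups from one system in $\mathfrak S$.

**Lemma 2.1.** *Assumption 2.2 holds*

*(i) with $\mu=1$, if every system in $\mathfrak S$ is uncorrelated;*

*(ii) with $\mu=m$ for any $\mathfrak S$, if each shock reaches at most $m$ units;*

*(iii) with $\mu=rkm_N$ for any $\mathfrak S$.*

When the pattern of dependence is unknown, we let $\mathfrak S$ contain all systems. Then $\log M\le k\log(N+1)$.

## 3 Two-Step Estimation

Thresholding controls the absolute error of each covariance entry, which says nothing about very small eigenvalues. We control instead the relative error in the variance of every linear combination of a few groups. The tuning parameters are $k$, a tolerance $\delta\in(0,1/3]$ and an integer $n$.

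### 3.1 Step one: admissible fits

A *fit* consists of a system $\mathcal G\in\mathfrak S$ with more than $nr$ groups and, for each $g\in\mathcal G$, a $|g|\times r$ loading matrix $L_g$ and a covariance matrix $\Psi_g\succ0$. On the units covered by $\mathcal G$, the fit implies the covariance $\widehat\Omega=LL'+\mathrm{diag}(\Psi_g)$, where $L$ stacks the $L_g$. Put $\widehat J_g=L_g'\Psi_g^{-1}L_g$.

We *trim* the fit as follows. Remove the $r$ groups for which $\det\sum_g\widehat J_g$ is largest, breaking ties by a fixed rule, and call them a *team*. Repeat until $n$ teams have been removed. Let $\mathcal R$ be the set of retained groups and $\widehat J=\sum_{g\in\mathcal R}\widehat J_g$.

The fit is *admissible* if
$$(1-\delta)\widehat\Omega_U\preceq S_U\preceq(1+\delta)\widehat\Omega_U\quad\text{for every union $U$ of at most $2r+2$ groups of }\mathcal G,\tag{3.1}$$
and
$$\widehat J\succeq|\mathcal R|\,I_r .\tag{3.2}$$

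### 3.2 Step two: estimating the factors

Choose an admissible fit for which $\mathrm{gm}(\widehat J)$ is at least $1-\delta$ times its supremum over admissible fits. Apply GLS to the retained groups:
$$\widehat f_0=\widehat W'y_0=\widehat J^{-1}\sum_{g\in\mathcal R}L_g'\Psi_g^{-1}y_{g0},\tag{3.3}$$
where $y_{g0}$ is the part of $y_0$ in group $g$. If no such fit exists, use PCA.

Maximizing fitted information would ordinarily reward overfitting. The teams prevent this. Each team supplies an estimate of the factors that the fit claims to be about as precise as any retained group. Condition (3.1) forces these estimates to agree to the claimed precision. By Assumption 2.2, many estimates built from disjoint units can agree closely only if their idiosyncratic parts are small.

### 3.3 Finite-sample analysis

Let $\mathcal G$ be an uncorrelated system. Trim it using the true matrices $J(g)$, and let $J^\circ(\mathcal G)$ be the sum over the retained groups. This is the GLS information of the retained subpanel. Call $\mathcal G$ *informative* if at least one group is retained and the average of $J(g)$ over the retained groups is at least $I_r$.

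**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold. There are $c,C>0$, depending only on $r$ and $K$, with the following property. Let*
$$\epsilon=\delta+\sqrt{\mu/n}\le c,\qquad T\delta^2\ge C(k+\log M),\qquad \mu_*=\min\{\mu,\ 1+Ckm_N\epsilon\}.$$
*Then, with probability at least $1-2e^{-cT\delta^2}$, both statements below hold.*

*(i) If an admissible fit exists, then $\widehat H=\widehat W'\Lambda$ satisfies $\|\widehat H'\widehat H-I_r\|\le C\epsilon$, and*
$$\widehat W'\Sigma\widehat W\preceq(1+C\epsilon)\,\mu_*\,\widehat J^{-1}.$$

*(ii) If $\mathfrak S$ contains an informative uncorrelated system, then an admissible fit exists, and for every such system $\mathcal G$,*
$$\mathrm{gm}\{\mathcal I(\widehat W)\}\ \ge\ \frac{1-C\epsilon}{\mu_*}\ \mathrm{gm}\{J^\circ(\mathcal G)\}.\tag{3.4}$$

**Remark 3.1.**

1. Nothing is assumed about the eigenvalues of $\Sigma$ or the size of its nonzero entries, and the loadings need not be bounded.
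2. If each shock reaches a bounded number of units, then $\delta$ and $n$ can be constants. The groups can have $cT/\log N$ units, the pattern can be unknown, and only a bounded number of groups is trimmed.
3. Part (i) gives conservative standard errors that remain valid after the search, since $\widehat f_0-\widehat Hf_0=\widehat W'u_0$.

The constant in (3.4) can tend to one. This yields full GLS efficiency without eigenvalue conditions.

**Corollary 3.1.** *Under Assumption 2.1, let $N,T\to\infty$. Suppose there is an uncorrelated system $\mathcal G$ with*
$$\textstyle\sum_{g\in\mathcal G}J(g)\succeq(1-o(1))J,\qquad J\succeq2|\mathcal G|I_r,\qquad J(g)\preceq\eta J\ \text{ for all }g.$$
*Suppose also that either*

*(a) $\mathcal G$ is known, $k+\log N=o(T)$ and $\eta\to0$; or*

*(b) $k^3m_N^2\log N=o(T)$ and $(km_N)^3\eta\to0$, with $\mathcal G$ unknown.*

*Then $\delta$ and $n$ can be chosen, as functions of $(N,T,k,m_N,\eta)$, so that $J^{-1/2}\mathcal I(\widehat W)J^{-1/2}\to_pI_r$.*

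## 4 The Efficiency Bound for Banded Errors

Theorem 3.1 uses groups of at most about $T$ units. A banded matrix has only $O(N)$ free entries, so one might expect a better estimator to use much longer stretches of the panel. We show that none can.

### 4.1 Window information

Let $\Sigma$ have bandwidth $b\ge1$. For an integer $k$, define overlapping windows and their total information by
$$U_g=\{(g-1)k+1,\dots,(g+1)k\}\cap\{1,\dots,N\},\qquad J_k=\sum_{g=1}^{\lceil N/k\rceil}J(U_g).$$
If $k\ge b$, windows whose indices differ by at least three are uncorrelated, so $J_k\preceq3J$. The ratio of $J$ to $J_k$ can be arbitrarily large.

### 4.2 Lower bound

Put $q=b+r+1$, and divide the units into consecutive *cells* of $q$ units, the last possibly shorter. Let $\mathcal N(\Sigma)$ be the set of matrices $\widetilde\Sigma\succ0$ such that

- $\widetilde\Sigma$ has bandwidth $2b+r$;
- $|\widetilde\Sigma_{ij}-\Sigma_{ij}|\le8(\Sigma_{ii}\Sigma_{jj}\log N/T)^{1/2}$ for all $i,j$;
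- $\Lambda_U'\widetilde\Sigma_U^{-1}\Lambda_U=J(U)$ for every union $U$ of cells.

All members of this neighborhood have the same GLS variance. They also have the same window informations whenever $k$ is a multiple of $q$.

**Theorem 4.1.** *Suppose Assumption 2.1 holds with Gaussian data. Let $\Lambda$ be any loading matrix and $\Sigma\succ0$ any matrix of bandwidth $b$. Let $\log N\le T$ and $k\ge34qT$, and put*
$$\Pi_k=I_r+486\,b\,J_k,\qquad e_{NT}=2/N+2Ne^{-T/2}.$$
*Let the estimator $\widehat f$ and the region $\widehat{\mathcal C}$ be arbitrary functions of $y_0,\dots,y_T$, $f_1,\dots,f_T$, $\Lambda$ and $\Sigma$. Then for all $a\ne0$ and $\tau>0$,*
$$\inf_{\widetilde\Sigma\in\mathcal N(\Sigma)}P_{\widetilde\Sigma}\Big(|a'(\widehat f-f_0)|\le\tau\,(a'\Pi_k^{-1}a)^{1/2}\Big)\le\tau+e_{NT},$$
$$\inf_{\widetilde\Sigma\in\mathcal N(\Sigma)}P_{\widetilde\Sigma}\Big(f_0\in\widehat{\mathcal C},\ \ \mathrm{vol}(\widehat{\mathcal C})\le\tau\,(\det\Pi_k)^{-1/2}\Big)\le\tau+e_{NT}.$$

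The bound holds at each banded matrix, and it covers estimators that are nonlinear in $y_0$.

### 4.3 Attaining the bound

**Theorem 4.2.** *Suppose Assumption 2.1 holds and $\Sigma$ has a known bandwidth $b$. There are $c,\eta_0>0$, depending only on $r,b,K$, with the following property. Let $k\ge b$ satisfy*
$$J(U_g)\preceq\eta_0J_k\ \text{ for all }g,\qquad J_k\succeq20\lceil N/k\rceil I_r.\tag{4.1}$$
*Assume $k+\log N\le cT$ if the ordering of the units is known, and $k\log N\le cT$ if it is not. Then the estimator (3.3), with groups of at most $2k$ units and suitable constants $\delta,n$, satisfies*
$$\mathrm{gm}\{\mathcal I(\widehat W)\}\ge c\,\mathrm{gm}(J_k)$$
*with probability at least $1-2e^{-cT}$.*

The first condition in (4.1) says that no window dominates. The second holds for all large $k\le N$ if the factors are pervasive and $\|\Sigma\|$ is bounded.

For $r=1$, define the local minimax error
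$$\rho^*(\Lambda,\Sigma)=\inf\Big\{\rho:\ \inf_{\widehat f}\ \sup_{\widetilde\Sigma\in\mathcal N(\Sigma)}P_{\widetilde\Sigma}(|\widehat f-f_0|>\rho)\le0.1\Big\},$$
where $\widehat f$ ranges over the estimators in Theorem 4.1.

**Corollary 4.1.** *Let the data be Gaussian, with $r=1$, $b$ fixed, $N\to\infty$ and $\log N=o(T)$. Let $k\le cT$ be a multiple of $2q$ that satisfies (4.1), where $c$ and $\eta_0$ are small constants depending on $b$. Then for large $N$,*
$$c\,(1+J_{34qT})^{-1/2}\ \le\ \rho^*(\Lambda,\Sigma)\ \le\ C\,J_k^{-1/2}.$$
*The upper bound is attained by $\widehat H^{-1}\widehat f_0$, which uses $\Lambda$ only to fix the scale.*

## 5 Two Examples

### 5.1 Heterogeneous moving average errors

Section 5 of Bai and Liao (2012) simulates two standard normal factors, with loadings i.i.d. uniform on $[0,1]$. The errors are
$$u_{it}=e_{it}+\theta_{i-1,1}e_{i-1,t}+\theta_{i-2,2}e_{i-2,t}+\theta_{i-3,3}e_{i-3,t},\tag{5.1}$$
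where terms with nonpositive index are dropped. The $e_{it}$ are i.i.d. $N(0,1)$ and the $\theta_{jl}$ are i.i.d. $N(0,0.7^2)$. Coefficients and loadings are drawn once, and probabilities below include this draw.

**Theorem 5.1.** *There is a constant $\kappa\in(0,1/2)$ such that the following hold in this design as $N\to\infty$.*

*(i) For the least squares weights, $\mathcal I(\Lambda)/N$ converges in probability to a positive definite matrix.*

*(ii) Both eigenvalues of $J$ are $N^{1/\kappa+o_p(1)}$.*

*(iii) Suppose $(\log N)^3=o(T)$. Let $\widehat W$ be given by (3.3), searching over all systems, with $k=\lceil(\log N)^2\rceil$ and suitable constants $\delta,n$. Then both eigenvalues of $\mathcal I(\widehat W)$ are $N^{1/\kappa+o_p(1)}$. In particular,*
$$|\widehat H^{-1}\widehat f_0-f_0|=N^{-1/(2\kappa)+o_p(1)}=o_p(N^{-1}).$$

**Remark 5.1.** With all parameters known, $f_0$ given the data is normal with covariance $(I_2+J)^{-1}$, so the exponent in (iii) cannot be improved. Part (ii) also implies $\lambda_{\min}(\Sigma)=o_p(N^{-1})$. The design therefore lies outside the scope of the root-$N$ efficiency theory.

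### 5.2 Differenced errors

Let $r=1$ and $\lambda_i\in[1/C_0,C_0]$. For a fixed $p\ge1$, let
$$u_{it}=\sum_{j=0}^p(-1)^j\binom pj e_{i-j,t},$$
where the $e_{it}$, $i\in\mathbb Z$, are independent centered normal variables with time-invariant variances in $[1/C_0,C_0]$. The factor is standard normal. For $p=1$, each shock is a transfer between two neighboring units.

**Theorem 5.2.** *In this model $J\asymp N^{2p+1}$. If $N\to\infty$ and $\log N=o(T)$, then*
$$\rho^*(\Lambda,\Sigma)\asymp\frac1{\sqrt N\,\min(N,T)^p}.$$
*If the ordering is unknown, (3.3) has error $O_p\{N^{-1/2}\min(N,T/\log N)^{-p}\}$.*

The GLS rate is thus attainable on $\mathcal N(\Sigma)$ if and only if $N=O(T)$. In wider panels, the precision of the factor estimate at a single date grows polynomially with the number of other dates.

## 6 Conclusion

Once the lower eigenvalue bound is dropped, accounting for cross-sectional dependence can change the rate at which factors are estimated. For banded Gaussian errors in which no window dominates, the usable information is that contained in windows of about $T$ units.

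Three questions remain open. We have not given a polynomial-time algorithm. We do not claim that Theorem 3.1 is optimal for patterns other than bands. Finally, we have assumed serial independence, although the proof of Theorem 3.1 uses it only to bound the probability of the event (A.1).

## Appendix A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 2.1

Part (i) is immediate. For (ii), let $A_l$ be the columns of $A$. Each meets at most $m$ of the disjoint supports. By Cauchy–Schwarz,
$$\sum_l\Big(\sum_aA_l'v_a\Big)^2\le m\sum_l\sum_a(A_l'v_a)^2.$$
For (iii), given $a$, the product $v_a'\Sigma v_{a'}$ is nonzero for at most $rkm_N$ indices $a'$. Bound each such product by $(\|v_a\|_\Sigma^2+\|v_{a'}\|_\Sigma^2)/2$. ∎

### A.2 Proof of Theorem 3.1

For a team $a$, write $\widehat J_a=\sum_{g\in a}\widehat J_g$.

**Lemma A.1.** *In an admissible fit, $\widehat J_g\preceq r\widehat J_a$ and $I_r\preceq r\widehat J_a$ for every team $a$ and every $g\in\mathcal R$.*

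*Proof.* When $a$ is chosen, the available matrices have a positive definite sum by (3.2). Some $r$ of them have ranges that span $\mathbb R^r$, so $\widehat J_a\succ0$.

Let $B=\widehat J_a+\widehat J_g$. The $r+1$ numbers $\mathrm{tr}(B^{-1}\widehat J_h)$, $h\in a\cup\{g\}$, add up to $r$, so one of them is at most $r/(r+1)$. Since $\det(I-X)\ge1-\mathrm{tr}X$ for $0\preceq X\preceq I$, removing that group leaves a determinant of at least $\det B/(r+1)$. By the choice of $a$,
$$1+\mathrm{tr}(\widehat J_a^{-1}\widehat J_g)\le\det B/\det\widehat J_a\le r+1.$$
This gives the first claim. The second follows by averaging over $g\in\mathcal R$ and using (3.2). ∎

Let $\mathcal E$ be the event that
$$(1-\delta)\Omega_U\preceq S_U\preceq(1+\delta)\Omega_U\tag{A.1}$$
for every union $U$ of at most $2r+2$ of the $M$ groups.

The vector $\Omega_U^{-1/2}y_{Ut}$ is isotropic and sub-Gaussian. By the standard net bound for sample covariances (Vershynin 2018, proof of Theorem 4.6.1), (A.1) fails for a given $U$ with probability at most $2\cdot9^{|U|}e^{-cT\delta^2}$. There are at most $M^{2r+2}$ such sets, each with at most $(2r+2)k$ units. Hence $P(\mathcal E)\ge1-2e^{-cT\delta^2}$ after adjusting $c$. The rest of the proof is deterministic on $\mathcal E$.

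Fix any admissible fit and discard the units it does not cover. Multiply each group by $\Psi_g^{-1/2}$. This preserves (3.1), (A.1), Assumption 2.2, the zero blocks of $\Sigma$, the estimator and all information matrices. We may therefore assume $\Psi_g=I$, so that $\widehat\Omega=LL'+I$.

By (3.1) and (A.1),
$$|v'(\Omega-\widehat\Omega)w|\le3\delta\,\|v\|_{\widehat\Omega}\|w\|_{\widehat\Omega}\tag{A.2}$$
whenever $v$ and $w$ together involve at most $2r+2$ groups.

**Lemma A.2.** *There is a matrix $H$ with $\|H'H-I_r\|\le C\epsilon$ such that, for all $g,h\in\mathcal R$,*
$$\|\Lambda_g-L_gH'\|\le C\epsilon,\qquad\|\Sigma_{gh}-1_{\{g=h\}}I\|\le C\epsilon ,$$
*where $\Sigma_{gh}$ is the $(g,h)$ block of $\Sigma$.*

*Proof.* For a team $a$, let $Z_a$ equal $L\widehat J_a^{-1}$ on the rows of $a$ and zero elsewhere. Then $L'Z_a=I_r$ and $Z_a'Z_a=\widehat J_a^{-1}$. Put
$$\bar Z=n^{-1}\sum_aZ_a,\qquad \nu(x)=n^{-1}\sum_ax'\widehat J_a^{-1}x,$$
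so that $|\bar Zx|^2=\nu(x)/n$. Throughout, $v$ and $w$ are vectors supported on one retained group each. Lemma A.1 gives
$$x'\widehat J_a^{-1}x\le r|x|^2,\qquad w'L\widehat J_a^{-1}L'w\le r|w|^2.\tag{A.3}$$

*Step 1: the team average has a small idiosyncratic part.* We have $L'(Z_a-Z_{a'})=0$ and $\Sigma\preceq\Omega$. Hence (A.2) gives
$$\|(Z_a-Z_{a'})x\|_\Sigma^2\le2x'(\widehat J_a^{-1}+\widehat J_{a'}^{-1})x.$$
Therefore
$$\frac1n\sum_a\|Z_ax\|_\Sigma^2=\|\bar Zx\|_\Sigma^2+\frac1{2n^2}\sum_{a,a'}\|(Z_a-Z_{a'})x\|_\Sigma^2\le\|\bar Zx\|_\Sigma^2+2\nu(x).$$
By Assumption 2.2 the left side is at least $(n/\mu)\|\bar Zx\|_\Sigma^2$. Since $n\ge2\mu$,
$$\|\bar Zx\|_\Sigma^2\le4(\mu/n)\,\nu(x)\le4\epsilon^2\nu(x).\tag{A.4}$$

*Step 2: removing the fitted factors.* Define $w^a=w-Z_aL'w$ and $\bar w=n^{-1}\sum_aw^a$, and define $\bar v$ likewise. Then $L'w^a=0$.

The vectors $Z_ax$ and $w^a$ involve at most $r+1$ groups each. By (A.3), their squared $\widehat\Omega$-norms are at most $(1+r)|x|^2$ and $(1+r)|w|^2$. So (A.2) applies to any pair of them, and we may average it over pairs of teams. The fitted inner products are
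$$\bar Z'\widehat\Omega\bar Z=I_r+\bar Z'\bar Z,\qquad \bar Z'\widehat\Omega\bar w=-\bar Z'\bar ZL'w,\qquad \bar v'\widehat\Omega\bar w=v'w+v'L\bar Z'\bar ZL'w.$$
The terms containing $\bar Z'\bar Z$ are of order $1/n$ by (A.3). Thus
$$\bar Z'\Omega\bar Z=I_r+O(\epsilon),\qquad\bar Z'\Omega\bar w=O(\epsilon|w|),\qquad\bar v'\Omega\bar w=v'w+O(\epsilon|v||w|).\tag{A.5}$$

*Step 3: conclusion.* Let $H=\Lambda'\bar Z$. By (A.3)–(A.5),
$$H'H=\bar Z'\Omega\bar Z-\bar Z'\Sigma\bar Z=I_r+O(\epsilon).$$
Also $\|\bar w\|_\Sigma\le\|\bar w\|_\Omega\le2|w|$. By (A.4) and Cauchy–Schwarz,
$$H'\Lambda'\bar w=\bar Z'\Omega\bar w-\bar Z'\Sigma\bar w=O(\epsilon|w|).$$
Since $\Lambda'\bar w=(\Lambda-LH')'w$, this proves the bound on the loadings.

It also turns the last relation in (A.5) into $\bar v'\Sigma\bar w=v'w+O(\epsilon|v||w|)$. Finally, $\|w-\bar w\|_\Sigma\le2\sqrt r\,\epsilon|w|$ by (A.3) and (A.4), and the same holds for $v$. Hence $v'\Sigma w=v'w+O(\epsilon|v||w|)$. ∎

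**Proof of Theorem 3.1.** Restrict $L$, $\Lambda$ and $\Sigma$ to the retained groups. The weights of the fit are then $W=L\widehat J^{-1}$, with $\widehat J=L'L$.

Lemma A.2 and Assumption 2.2 give $\Sigma\preceq(1+C\epsilon)\mu I$. Each block row of $\Sigma$ has at most $km_N$ nonzero blocks, so Lemma A.2 also gives $\|\Sigma-I\|\le Ckm_N\epsilon$. Hence
$$W'\Sigma W\preceq(1+C\epsilon)\mu_*\widehat J^{-1}.\tag{A.6}$$

Let $D=\Lambda-LH'$. By Lemma A.2 and (3.2),
$$|Dx|^2\le C\epsilon^2|\mathcal R||x|^2\le C\epsilon^2|LH'x|^2.$$
Since $\|W\|\le|\mathcal R|^{-1/2}$, we get $W'\Lambda=H'+O(\epsilon)$. This proves the bounds in (i) for every admissible fit.

Let $P$ be the orthogonal projection onto the columns of $L$. Then $|P\Lambda x|\ge(1-C\epsilon)|LH'x|$. By (A.6),
$$\mathcal I(W)\succeq\frac{\Lambda'P\Lambda}{(1+C\epsilon)\mu_*}\succeq\frac{1-C\epsilon}{\mu_*}H\widehat JH'.$$
Thus $\mathrm{gm}\{\mathcal I(W)\}\ge(1-C\epsilon)\mu_*^{-1}\mathrm{gm}(\widehat J)$ for every admissible fit. By (2.1), the supremum in Section 3.2 is finite.

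If $\mathcal G$ is uncorrelated and informative, the fit $(L_g,\Psi_g)=(\Lambda_g,\Sigma_g)$ is admissible on $\mathcal E$. The selected fit therefore has $\mathrm{gm}(\widehat J)\ge(1-\delta)\,\mathrm{gm}\{J^\circ(\mathcal G)\}$, which proves (ii). ∎

### A.3 Proof of Corollary 3.1

In case (a), take $\mathfrak S=\{\mathcal G\}$ and $\mu=1$. Choose $\delta\to0$ and $n\to\infty$ with $T\delta^2/(k+\log N)\to\infty$ and $n\eta\to0$.

In case (b), take all systems and $\mu=rkm_N$. Choose $\delta$ with $km_N\delta\to0$ and $T\delta^2/(k\log N)\to\infty$. Choose $n$ with $(km_N)^3/n\to0$ and $n\eta\to0$.

In both cases $\epsilon\to0$, $\mu_*\to1$ and $J^\circ(\mathcal G)\succeq(1-o(1)-nr\eta)J$. So $\mathcal G$ is informative. By (3.4), the determinant of $J^{-1/2}\mathcal I(\widehat W)J^{-1/2}$ is at least $1-o_p(1)$. By (2.1), its eigenvalues are at most one. ∎

## Appendix B Proofs for Section 4

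### B.1 Proof of Theorem 4.1

Rescale the units so that $\Sigma_{ii}=1$. This changes neither the bandwidth nor any $J(U)$.

#### B.1.1 A Gaussian submodel

Index the complete cells by $j$. Choose $c_j$ supported on the first $r+1$ units of cell $j$, with $\Lambda'c_j=0$ and $c_j'\Sigma c_j=1$. Let $B_j=\{s_j,\dots,s_j+b-1\}$ be the remaining $b$ units of the cell. For vectors $x_j$ supported on $B_j$, put
$$D_x=I+\sum_jx_jc_j',\qquad\Sigma_x=D_x\Sigma D_x'.$$
Because $c_j'x_l=0$ for all $j,l$,
$$D_x^{-1}=I-\sum_jx_jc_j',\qquad\det D_x=1,\qquad D_x\Lambda=\Lambda.$$

The matrix $D_x$ is block diagonal over cells, so it preserves $J(U)$ for unions of cells. It is lower triangular with bandwidth $b+r$, so $\Sigma_x$ has bandwidth $2b+r$. Each entry of $\Sigma_x-\Sigma$ is at most $2|x|_\infty+|x|_\infty^2$ in absolute value.

Give the free entries of $x$ independent $N(0,1/T)$ priors. With prior probability at least $1-2/N$ we have $|x|_\infty\le2\sqrt{\log N/T}$, and then $\Sigma_x\in\mathcal N(\Sigma)$.

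Under $\Sigma_x$ we can write $y_t=D_x(\Lambda f_t+u_t)$ with $u_t\sim N(0,\Sigma)$. The variables $z_{jt}=c_j'y_t=c_j'u_t$ are observed. They are i.i.d. $N(0,1)$ over $j$ and $t$, because the supports of different $c_j$ are more than $b$ apart. Write $z_j=(z_{j0},\dots,z_{jT})'$. The likelihood is proportional to
$$\exp\Big\{-\tfrac12\sum_{t=0}^T\Big\|y_t-\sum_jx_jz_{jt}-\Lambda f_t\Big\|^2_{\Sigma^{-1}}\Big\}.$$

Given $y_0,\dots,y_T$ and $f_1,\dots,f_T$, the posterior of $(x,f_0)$ is therefore exactly normal. The posterior precision $\Pi$ of $f_0$ is a Schur complement:
$$h'\Pi h=|h|^2+\min_x\Big\{T\sum_j|x_j|^2+\sum_{t=0}^T\Big\|\sum_jx_jz_{jt}+1_{\{t=0\}}\Lambda h\Big\|_{\Sigma^{-1}}^2\Big\}.$$

Now use $\|v\|^2_{\Sigma^{-1}}=\max_w(2w'v-w'\Sigma w)$ at each date. The resulting quadratic function is strictly convex in $x$ and strictly concave in $w$, so the minimum and maximum can be exchanged. This gives
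$$h'\Pi h=|h|^2+\max_{w\in\mathbb R^{N\times(T+1)}}\{2h'\Lambda'w_{\cdot0}-\mathcal Q(w)\},\tag{B.1}$$
where
$$\mathcal Q(w)=\mathrm{tr}(w'\Sigma w)+\frac1T\sum_j|w_{B_j}z_j|^2.$$
Here $w_{\cdot0}$ is the column for date $0$, and $w_{B_j}$ consists of the rows in $B_j$.

#### B.1.2 Splitting the weights into windows

Let $G=\lceil N/k\rceil$ and $I_g=\{(g-1)k+1,\dots,gk\}$, so that $U_g$ consists of the units in $I_g\cup I_{g+1}$. For $1<g<G$, the set $I_g$ contains $n_g\ge16(T+1)$ complete cells. Write $j\in I_g$ for these cells and put $\Gamma_g=\sum_{j\in I_g}z_jz_j'$.

The singular values of an $n\times d$ standard normal matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Take $t=\sqrt{T+1}$. With probability at least $1-2Ne^{-T/2}$, for all $1<g<G$,
$$\|\Gamma_g\|\,\|\Gamma_g^{-1}\|\le9,\qquad\|\Gamma_g^{-1}\|\le1/T.\tag{B.2}$$

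**Lemma B.1.** *If (B.2) holds, every $w$ can be written as $\sum_gw^g$, where $w^g$ vanishes outside the rows in $U_g$ and*
$$\sum_g\mathrm{tr}(w^{g\prime}\Sigma w^g)\le486\,b\,\mathcal Q(w).$$

*Proof.* If $G\le2$, take $w^1=w$. Otherwise let $w^{<j}$ be $w$ with the rows $i\ge s_j$ set to zero. For $1<g<G$, define
$$\mathcal L_gw=\sum_{j\in I_g}w^{<j}z_jz_j'\Gamma_g^{-1}.$$
This matrix agrees with $w$ on the rows before $I_g$ and vanishes on the rows after $I_g$. Set $\mathcal L_1w=0$ and $\mathcal L_Gw=w$, and let
$$w^g=\mathcal L_{g+1}w-\mathcal L_gw,\qquad1\le g<G.$$
These matrices add up to $w$ and have the required supports.

Let $\Sigma=AA'$ be the Cholesky factorization. Column $l$ of $A$ is supported on rows $l,\dots,l+b$, and each row of $A$ has unit length. Put $\xi=A'w$, so that $\|\xi\|_F^2=\mathrm{tr}(w'\Sigma w)$.

Row $l$ of $A'w^{<j}$ is zero if $l\ge s_j$. If $l<s_j$, it equals $\xi_l-\sum_{i\in B_j}A_{il}w_i$, where $\xi_l$ and $w_i$ denote rows. Hence
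$$A'w^{<j}=\xi^{<j}-N_jw_{B_j},$$
where $\|N_j\|^2\le b$ and $N_j$ vanishes outside rows $s_j-b,\dots,s_j-1$. These sets of rows are disjoint for different $j$. It follows that $A'\mathcal L_gw=X_g-Y_g$, with
$$(X_g)_l=\xi_l\sum_{j\in I_g:\,s_j>l}z_jz_j'\Gamma_g^{-1},\qquad Y_g=\sum_{j\in I_g}N_j(w_{B_j}z_j)(\Gamma_g^{-1}z_j)'.$$
At the two ends put $X_1=0$, $X_G=\xi$ and $Y_1=Y_G=0$.

By (B.2), any partial sum of the matrices $z_jz_j'\Gamma_g^{-1}$ has norm at most $9$. So row $l$ of $X_{g+1}-X_g$ has length at most $9|\xi_l|$, and it vanishes unless $l\in U_g$. Each $l$ lies in at most two windows. Thus
$$\sum_g\|X_{g+1}-X_g\|_F^2\le162\|\xi\|_F^2.$$

Next, $|\Gamma_g^{-1}z_j|^2\le\|\Gamma_g^{-1}\|\,z_j'\Gamma_g^{-1}z_j\le1/T$. The terms of $Y_g$ occupy disjoint rows, so
$$\sum_g\|Y_g\|_F^2\le\frac bT\sum_j|w_{B_j}z_j|^2.$$
The lemma follows from $\|A'w^g\|_F^2\le3(\|X_{g+1}-X_g\|_F^2+\|Y_{g+1}\|_F^2+\|Y_g\|_F^2)$. ∎

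#### B.1.3 Completion of the proof

Let $C_b=486b$. By Cauchy–Schwarz within each window and Lemma B.1,
$$2h'\Lambda'w_{\cdot0}\le\sum_g\big\{C_b\,h'J(U_g)h+C_b^{-1}\|w^g_{\cdot0}\|_\Sigma^2\big\}\le C_b\,h'J_kh+\mathcal Q(w).$$
By (B.1), $\Pi\preceq\Pi_k$ on the event (B.2).

On that event the posterior density of $a'f_0$ is at most $(2\pi a'\Pi_k^{-1}a)^{-1/2}$, and the posterior density of $f_0$ is at most $(\det\Pi_k)^{1/2}$. So each event in the theorem has posterior probability at most $\tau$. Averaged over the prior, its probability is at most $\tau+2Ne^{-T/2}$. The prior puts mass at least $1-2/N$ on $\mathcal N(\Sigma)$, which gives the result. ∎

### B.2 Proof of Theorem 4.2

If the ordering is known, let $\mathfrak S$ consist of the systems of intervals separated by at least $b$ units. Then $\mu=1$ and $M\le N^2$. Otherwise use all systems, with $\mu=b+1$. In either case Theorem 3.1 applies with constant $\delta$ and $n$. It remains to find an informative uncorrelated system with $J^\circ\succeq J_k/20$.

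Let $B_g=J_k^{-1/2}J(U_g)J_k^{-1/2}$, so that $\sum_gB_g=I_r$ and $\|B_g\|\le\eta_0$. Let $\zeta_g$ be independent fair Bernoulli variables, and put $\chi_g=\zeta_g(1-\zeta_{g+1})(1-\zeta_{g+2})$. Windows with $\chi_g=1$ have indices at least three apart, so they form an uncorrelated system.

The $\chi_g$ have mean $1/8$ and are independent at distance three or more. Therefore
$$E\Big\|\sum_g(\chi_g-\tfrac18)B_g\Big\|_F^2\le\tfrac58\sum_g\|B_g\|_F^2\le r\eta_0 .$$
Fix an outcome for which the squared norm is at most $r\eta_0$. Trimming removes $nr$ windows, so for small $\eta_0$,
$$J^\circ\succeq(\tfrac18-\sqrt{r\eta_0}-nr\eta_0)J_k\succeq J_k/20.$$
The system is informative by the second condition in (4.1). ∎

### B.3 Proof of Corollary 4.1

For the lower bound, take $\tau=1/2$ in Theorem 4.1 and note that $e_{NT}\to0$.

For the upper bound, every $\widetilde\Sigma\in\mathcal N(\Sigma)$ has bandwidth $2b+1\le k$ and the same window informations as $\Sigma$. Theorem 4.2 therefore applies uniformly over $\mathcal N(\Sigma)$. Conclude by Chebyshev's inequality, conditionally on $\widehat W$. ∎

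## Appendix C Proofs for Section 5

### C.1 Proof of Theorem 5.1

In (5.1), $\Sigma=AA'$, where column $j$ of $A$ has entries $1,\theta_{j1},\theta_{j2},\theta_{j3}$ in rows $j,\dots,j+3$. With $\theta_j=(\theta_{j1},\theta_{j2},\theta_{j3})'$ and $w$ extended by zero,
$$(A'w)_j=w_j+\theta_j'(w_{j+1},w_{j+2},w_{j+3})'.\tag{C.1}$$

Setting (C.1) to zero for decreasing $j$ gives, after relabeling the $\theta_j$, the recursion
$$x_j=-\theta_j'X_{j-1},\qquad X_j=(x_j,x_{j-1},x_{j-2})'.$$
Write $X_j=\Theta_jX_0$, where $\Theta_j$ is a product of $j$ i.i.d. companion matrices. Define
$$\psi(s)=\lim_{j\to\infty}j^{-1}\log E\|\Theta_j\|^{2s},\qquad s\ge0.$$
By submultiplicativity the limit exists and $E\|\Theta_j\|^{2s}\ge e^{j\psi(s)}$. The function $\psi$ is convex, and $\psi(0)=0$.

Given the past, $x_j$ is $N(0,0.49|X_{j-1}|^2)$. Hence the density of $X_3$ on $[1,2]^3$ is bounded below, uniformly over unit vectors $X_0$. Projecting $X_3$ on the leading right singular vector of the product of the next $j$ matrices gives a constant $c_0>0$ such that
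$$P(|\Theta_{j+3}X_0|\ge c_0t)\ge c_0P(\|\Theta_j\|\ge t)\quad\text{for all } j,\ t>0,\ |X_0|=1.\tag{C.2}$$

**Lemma C.1.** *There is $\kappa\in(0,1/2)$ such that $\psi<0$ on $(0,\kappa)$ and $\psi>0$ on $(\kappa,\infty)$.*

*Proof.* Let $Z$ be standard normal. We use three integrals:
$$E(1+Z^2)^{-1}=R(1)\approx0.65568,$$
$$E\log(1+Z^2)=2\int_0^1R(x)\,dx-\gamma-\log2\approx0.53345,$$
$$E(1+Z^2)^{1/2}=\frac{e^{1/4}\{K_0(1/4)+K_1(1/4)\}}{2\sqrt{2\pi}}\approx1.35453 .$$
Here $R$ is the Mills ratio, $\gamma$ is Euler's constant, and $K_0,K_1$ are modified Bessel functions.

Let $h=(h_1,h_2,h_3)$ be the squared coordinates of $X_j$, and let $\bar h=h_1+h_2+h_3$. One step of the recursion sends $h$ to $h^+=(0.49Z^2\bar h,\,h_1,\,h_2)$.

*Small $s$.* For $\alpha,\beta\ge0$, Jensen's inequality gives
$$\exp E\log(\alpha Z^2+\beta)\le e^{E\log(1+Z^2)}\,E\frac{\alpha Z^2+\beta}{1+Z^2}\le0.59\alpha+1.12\beta.$$
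Take $V(h)=h_1/0.49+1.27h_2+0.596h_3$. Then
$$\exp E\log V(h^+)\le0.59\bar h+1.12(1.27h_1+0.596h_2)\le0.991\,V(h).$$
Also $cZ^2\le V(h^+)/V(h)\le C(1+Z^2)$. A second-order expansion in $s$ then gives $EV(h^+)^s\le(1-cs)V(h)^s$ for small $s>0$, uniformly in $h$. Iterating and using (C.2) shows that $\psi(s)<0$.

*The value $s=1/2$.* The functional $\|Y\|_{1/2}=(E\sqrt Y)^2$ is superadditive on nonnegative random variables. We have $\|Z^2\|_{1/2}=2/\pi$ and $\|1+Z^2\|_{1/2}>1.83$. Now take $V(h)=h_1/0.49+1.25h_2+0.63h_3$. Then
$$V(h^+)=(Z^2+1.25)h_1+(Z^2+0.63)h_2+Z^2h_3,$$
and so
$$\|V(h^+)\|_{1/2}\ge2.08h_1+(2/\pi+0.63)h_2+(2/\pi)h_3\ge1.01\,V(h).$$
Iterating shows that $\psi(1/2)>0$. Convexity completes the proof. ∎

**Lemma C.2.** *Fix $s\in(\kappa,1/2)$. There is $C_s$ such that the following holds for all large $Q$. If $U$ is an interval of at least $C_s\log Q$ units, then there is an event of probability at least $Q^{-s}/4$, depending only on $(\theta_j)_{j\in U}$, on which $\lambda_{\min}(\Sigma_U)\le10/Q$.*

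*Proof.* We construct a solution of the recursion that first rises and then falls.

*Rise.* Let $Y_j=\|\Theta_j\|^2$. Choose an integer $d$ with $EY_j^{s+1}\le e^{dj}$ for all $j$. The ranges $Y_j<1$ and $Y_j\ge e^{dj}$ each contribute at most one to $EY_j^s$. So for some integer $0\le i<dj$,
$$e^{(i+1)s}P(Y_j\ge e^i)\ge(e^{j\psi(s)}-2)/(dj).$$
The right side diverges with $j$. Fix a large $j$ and put $\beta=c_0^2e^i$. By (C.2),
$$P(|\Theta_{j+3}X_0|^2\ge\beta)\ge2\beta^{-s}\quad\text{for every unit vector }X_0.$$
In particular $\beta>1$. Apply this $\lceil\log Q/\log\beta\rceil$ times, starting from $X_0=(1,0,0)'$. For large $Q$ we obtain a nonrandom $j_1\le C\log Q$ with $P(|X_{j_1}|^2\ge Q)\ge Q^{-s}$.

*Fall.* Since $\psi(\kappa/2)<0$, Markov's inequality gives $j_2\le C\log Q$ with $P(\|\Theta_{j_2}\|^2\le1/Q)\ge1/2$. Put $j_*=j_1+j_2$. With probability at least $Q^{-s}/2$,
$$|X_{j_1}|^2\ge Q\quad\text{and}\quad|X_{j_*}|^2\le|X_{j_1}|^2/Q.$$

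*The test vector.* Let $i$ now denote the last unit of $U$. Set $w_{i-j}=x_j$ for $0\le j\le j_*$, using $\theta_{i-j}$ at step $j$, and set $w=0$ elsewhere. By (C.1), $(A'w)_i=1$, and the only other nonzero entries of $A'w$ are at the three indices $l$ just before $i-j_*$. Each of these is at most $|\theta_l||X_{j_*}|$ in absolute value.

These three vectors $\theta_l$ have not been used. By Markov's inequality, $\sum_l|\theta_l|^2\le9$ with probability at least $1/2$. On the intersection of the events,
$$\frac{w'\Sigma w}{|w|^2}\le\frac{1+9|X_{j_*}|^2}{|X_{j_1}|^2}\le\frac{10}Q.\qquad∎$$

**Proof of Theorem 5.1.** By (C.1) and the law of large numbers, $\Lambda'\Lambda/N\to_pE\lambda_1\lambda_1'$ and $\Lambda'\Sigma\Lambda/N\to_p2.47\,E\lambda_1\lambda_1'$. This proves (i).

*Upper bound on $J$.* Row $i$ of $A^{-1}$ solves the recursion, so $(A^{-1})_{i,i-j}$ has the law of $x_j$. For $s<\kappa$ we have $2s<1$, and subadditivity gives
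$$E(\mathrm{tr}J)^s=E\Big(\sum_i\Big|\sum_j(A^{-1})_{i,i-j}\lambda_{i-j}\Big|^2\Big)^s\le2^sN\sum_{j\ge0}E\|\Theta_j\|^{2s}\le CN.$$
Hence $\mathrm{tr}J=O_p(N^{1/s})$ for every $s\in(0,\kappa)$.

*Lower bound on $J^\circ$.* Fix $s\in(\kappa,1/2)$ and put $Q=(N/k^2)^{1/s}$, with $k=\lceil(\log N)^2\rceil$. Let $\mathcal G$ consist of consecutive intervals of $k$ units separated by gaps of three units. It is uncorrelated.

The events of Lemma C.2 are independent across groups, and the expected number that occur is at least $ck$. So the number of groups on which they occur diverges in probability. For each such group, let $v_g$ be a unit eigenvector for the smallest eigenvalue of $\Sigma_g$, and put $\xi_g=\Lambda_g'v_g$. Then
$$J(g)\succeq(Q/10)\,\xi_g\xi_g',\qquad|\xi_g|^2\le2k.$$

Given the coefficients, the $\xi_g$ are independent. For a unit vector $a$, the variable $a'\xi_g$ is log-concave with variance $1/12$, so its density is at most $\sqrt{12}$. Therefore $P(|a'\xi_g|\le1/30)<1/4$.

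Arrange these groups in pairs $(g,h)$. With probability at least $1/2$, both $|\xi_g|$ and the length of the component of $\xi_h$ orthogonal to $\xi_g$ exceed $1/30$. In that case $J(g)+J(h)\succeq(cQ/k)I_2$. The number of such pairs diverges, while trimming removes a bounded number of groups. So with probability tending to one,
$$J\succeq J^\circ(\mathcal G)\succeq(cQ/k)I_2=N^{1/s-o(1)}I_2,$$
and $\mathcal G$ is informative. Letting $s$ approach $\kappa$ from both sides proves (ii).

*The estimator.* Each shock reaches at most four units, and $k\log N=o(T)$. Theorem 3.1 with $\mu=4$ gives $\mathrm{gm}\{\mathcal I(\widehat W)\}\ge N^{1/\kappa-o_p(1)}$. By (2.1) and (ii), the larger eigenvalue of $\mathcal I(\widehat W)$ is at most $N^{1/\kappa+o_p(1)}$. Both eigenvalues therefore have that order. The error is conditionally $N(0,\mathcal I(\widehat W)^{-1})$, which proves (iii). ∎

### C.2 Proof of Theorem 5.2

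Extend $w$ by zero and let $\nabla$ be the difference operator. Then $w'\Sigma w\asymp|\nabla^pw|^2$. For an interval $U$ of length $\ell$,
$$J(U)=\max_{\mathrm{supp}(w)\subseteq U}\frac{(\Lambda'w)^2}{w'\Sigma w}.$$

Summing $p$ times gives $|w|\le(\ell+p)^p|\nabla^pw|$, so $J(U)\le C\ell^{2p+1}$. Conversely, sample a fixed smooth nonnegative bump function across $U$. This gives $\Lambda'w\ge c\ell$ and $|\nabla^pw|^2\le C\ell^{1-2p}$. Thus $J(U)\asymp\ell^{2p+1}$, and consequently
$$J\asymp N^{2p+1},\qquad J_k\asymp N\min(k,N)^{2p},\qquad\max_gJ(U_g)/J_k\le Ck/N.$$

Condition (4.1) therefore holds when $k$ is large and $k/N$ is small. Apply Corollary 4.1 with $b=p$ and $k\sim c\min(N,T)$. For an unknown ordering, apply Theorem 4.2 with $k\sim c\min(N,T/\log N)$. ∎
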